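# The Value of Genie Bits at the Transmitter - Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jafar showed that one genie bit per channel use is worth at most one bit at the receiver, but can be worth arbitrarily many bits at the transmitter. We determine how large the transmitter gain can be for finite-alphabet memoryless channels with i.i.d. states. Over all channels whose unaided capacity is at most $C$ bits, the supremum of the capacity with one causal genie bit is exactly $2C+1+\log_2(1+\sqrt{1-4^{-C}})$ bits. If the genie sees $d$ future states, the supremum is $2^{d+1}C+1$ bits, to within $\log_2 e$. Both results extend to $k$-ary genies, and to the sum capacity of multiple access channels when the genie does not see the messages. For a non-causal genie of limited rate, we fix the unaided channel up to repetition of its inputs and maximize over the hidden state structure. If the genie sees the message, we obtain a single-letter formula at every rate. If it does not, we obtain one wherever the marginal value of a bit is at least one bit, and at every rate for modulo-additive noise. Finally, we find the leading term of the largest gain on channels with $m$ inputs. For one non-causal bit it is about $0.565\log m$, compared with $\frac12\log m$ in Jafar's example.

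## 1 Introduction

Shannon [1] found the capacity of a channel whose state is known causally to the transmitter, and Gel'fand and Pinsker [2] solved the non-causal case. In a unified treatment of the two, Jafar [3] asked how much capacity can be bought with a fixed number of genie bits of any kind. At the receiver, the gain is at most the entropy rate of those bits [3, Theorem 2]. At the transmitter, he gave a channel with $m$ inputs on which a single causal bit raises capacity from $\frac12\log m$ to about $\log m$ [3, Theorem 3]. This rules out a bound that depends only on the number of bits. It leaves open what does limit the gain, and whether other channels or other genies can do much better.

Related work has mostly sought the capacity of a given channel with a limited description of its state. Heegard and El Gamal [4] introduced this problem, and Rosenzweig, Steinberg and Shamai [5] treated a receiver that knows the state. Lapidoth and Marti [6] showed that on modulo-additive noise channels a description of the noise is worth its own rate, until the noise is exhausted. Lapidoth and Wang [7] studied causal descriptions and showed that symbol-by-symbol descriptions can be suboptimal. Helpers that also see the message appear in [7], [8]. When the receiver does not know the state and the helper does not know the message, we know of no general capacity formula, causal or non-causal. Nor do we know of an earlier sharp bound on the gain over all channels.

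We show that the extremal problem can be solved without such a formula. The paper is organized around the following questions.

1. *Causal bits:* What is the largest aided capacity for a given unaided capacity? We find it exactly for every genie alphabet size (Theorems 1 and 2).
2. *Lookahead:* What if the genie sees some future states? Each further state doubles the largest multiplicative gain from one bit (Theorem 3).
3. *Non-causal bits:* Which property of the unaided channel limits an unrestricted genie? If inputs may be repeated and the genie sees the message, it is a variant of the strong converse exponent (Theorem 4). Without the message, we find the limit in the range where a bit is worth at least a bit (Theorem 5).
4. *Alphabet size:* Is the gain $\frac12\log m$ of [3] the largest possible? To leading order it is for one causal bit, but not for one non-causal bit (Theorem 6).
5. *Multiple users:* Do the first two answers hold for the multiple access channel? They do if the genie does not see the messages (Theorem 7).

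## 2 Background and Channel Model

All alphabets are finite, logarithms are natural unless marked otherwise, and $[k]=\{1,\dots,k\}$. The binary relative entropy is
$$\mathrm{kl}(p\|a)=p\log\frac pa+(1-p)\log\frac{1-p}{1-a}.$$

The states $S_i$ are i.i.d. with law $P_S$ and independent of the uniform message $M$. The channel $N(y|x,s)$ is memoryless and has no feedback. Any receiver side information is included in $Y$. Without a genie, the transmitter faces the *unaided channel*
$$W_x(y)=W(y|x)=\sum_s P_S(s)N(y|x,s).$$
If its capacity is at most $C$, its capacity-achieving output law $q$ satisfies [9, Theorem 4.5.1]
$$D(W_x\|q)\le C\quad\text{for all }x. \tag{1}$$

A genie gives the transmitter a function $G$ of $(M,S^n)$, and $X^n$ is a function of $(M,G)$. The receiver is not given $G$. The genie is *blind* if $G$ depends only on $S^n$. It has *rate $b$* if $H(G)\le nb$. For $k\ge2$ we single out two classes in which $G=(G_1,\dots,G_n)$ and each $G_i$ takes $k$ values.

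- *Lookahead $d$:* $G_i$ is a function of $M$ and the states up to time $i+d$, and $X_i$ is a function of $(M,G^i)$. The genie is *causal* if $d=0$. It may have arbitrary memory.
- *Memoryless:* $G_i=g(S_i)$, and $X_i$ may depend on the entire sequence $G^n$.

We write $C_G$ for the supremum of rates achievable with vanishing average error probability, when the code and a genie from the class in question are designed together.

For an integer $K\ge2$ and $C\ge0$, let $a\in(0,1/K]$ be the unique solution of $\mathrm{kl}(1/K\|a)=C$, and define
$$\Gamma_K(C)=\log\frac1{Ka}.$$
The defining equation gives $\Gamma_K(C)=KC+(K-1)\log\frac{1-a}{1-1/K}$. Therefore
$$KC\le\Gamma_K(C)<KC+1,\qquad \Gamma_2(C)=2C+\log\left(1+\sqrt{1-e^{-2C}}\right). \tag{2}$$

Our achievability proofs use the covering and packing lemmas [10, Chapter 3] and the following standard consequence of the latter.

**Lemma 1.** *Suppose $Y_i=\phi(U_i,Z_i)$, where $U^n$ is the codeword of $M$ and $Z^n$ depends on neither the message nor the codebook. Suppose the empirical distribution of $Z^n$ converges in probability to $\nu$. Then every rate below the capacity of the channel $u\mapsto\phi(u,Z)$, $Z\sim\nu$, is achievable.*

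*Proof:* Draw the codewords i.i.d. By the law of large numbers, the transmitted codeword is jointly typical with $Y^n$ with probability tending to one. The other codewords are independent of $Y^n$, so the packing lemma applies. ∎

## 3 A Genie Bound for the Transmitter

**Theorem 1.** *Let the unaided capacity be at most $C$. Consider $k$-ary genies of rate $b$. Put $K=k^{d+1}$ if they have lookahead $d$, and $K=k$ if they are memoryless. Then*
$$C_G\le b+\Gamma_K(C).$$
*In particular, this holds with $b=\log k$.*

The proof rests on the following inequality. It bounds the average log-likelihood ratio on any fraction $1/K$ of a distribution's mass.

**Lemma 2.** *Let $V,P,Q$ be distributions on a finite set, with $V\le KP$ pointwise and $D(P\|Q)\le C$. Then*
$$\mathbb E_V\log\frac PQ\le\Gamma_K(C).$$

*Proof:* If $C=0$ then $P=Q$ and the claim is trivial. Otherwise let $p=1/K$, let $a<p$ satisfy $\mathrm{kl}(p\|a)=C$, and put
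$$u=\frac pa,\qquad v=\frac{1-p}{1-a},\qquad \mu=\frac u{u-v}>1.$$
Then $(\mu-1)u=\mu v$. Since $au+(1-a)v=1$, we also have $\mu(1-v)=p$.

We claim that for $0\le h\le w$,
$$\mu\big[w\log w-h\log u-(w-h)\log v\big]-h\log\frac wu\ \ge\ \mu(w-v)-h. \tag{3}$$
Both sides are affine in $h$, so it suffices to check the endpoints. At $h=0$ the claim is $\mu w\log(w/v)\ge\mu(w-v)$. At $h=w$ it is $(\mu-1)w\log(w/u)\ge(\mu-1)(w-u)$. Both follow from $w\log(w/c)\ge w-c$.

Substitute $w=P/Q$ and $h=pV/Q$ in (3), and average under $Q$. The averages of $w$ and $h$ are $1$ and $p$, and $p\log u+(1-p)\log v=C$. Hence
$$\mu\big[D(P\|Q)-C\big]-p\Big[\mathbb E_V\log\frac PQ-\log u\Big]\ \ge\ \mu(1-v)-p=0.$$
The first bracket is nonpositive and $\log u=\Gamma_K(C)$. ∎

*Proof of Theorem 1:* Fix $(M,G)=(m,g)$, which fixes $x^n$. The laws $P_{Y^n|m,g}$ and $W^n(\cdot|x^n)$ are the images of $P_{S^n|m,g}$ and $P_S^n$ under the same kernel $N^n(\cdot|x^n,\cdot)$. By data processing,
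$$\mathbb E\log\frac{P(Y^n|M,G)}{W^n(Y^n|X^n)}\le I(M,G;S^n)=I(G;S^n|M)\le nb. \tag{4}$$
With $q$ as in (1), it follows that
$$I(M;Y^n)\le\mathbb E\log\frac{P(Y^n|M,G)}{q^n(Y^n)}\le nb+\sum_{i=1}^n\mathbb E\log\frac{W(Y_i|X_i)}{q(Y_i)}. \tag{5}$$
Inequalities (4) and (5) hold for every genie of rate $b$.

Now fix $i$, and condition on $M$ and on all states except $S_i$. The state $S_i$ still has law $P_S$, and $X_i$ is a function of it. This function takes at most $K$ values. Indeed, with lookahead $d$, the only symbols of $G^i$ that can depend on $S_i$ are $G_{i-d},\dots,G_i$. For a memoryless genie, only $G_i$ depends on $S_i$.

List the values as $x_1,\dots,x_K$, with repetitions if necessary, and let $J=J(S_i)$ be the first index with $X_i=x_J$. The conditional law of $(J,Y_i)$ satisfies
$$V(j,y)=\sum_{s:J(s)=j}P_S(s)N(y|x_j,s)\le W(y|x_j).$$
Put $P(j,y)=W(y|x_j)/K$ and $Q(j,y)=q(y)/K$. Then $V\le KP$, and $D(P\|Q)\le C$ by (1). By Lemma 2, each term of the sum in (5) is at most $\Gamma_K(C)$. Fano's inequality completes the proof. ∎

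## 4 Causal Bits and the Effect of Lookahead

Let $\Phi_{k,d}(C)$ be the supremum of $C_G$, for $k$-ary genies with lookahead $d$, over all channels of unaided capacity at most $C$.

### 4.1 Causal Genies

**Theorem 2.** *For all $k\ge2$ and $C\ge0$,*
$$\Phi_{k,0}(C)=\log k+\Gamma_k(C).$$
*The supremum is the same for blind causal genies. It is also the same for memoryless genies, whether their output is used causally or non-causally.*

*Proof:* Theorem 1 gives the converse in all these cases. For achievability, take a rational $a=t/m\in(0,1/k]$. Let $S$ be uniform on $[k]$, let the input be $(u,j)\in\mathbb Z_m\times[k]$, and let $Y=u+Z \pmod m$, where
$$Z\text{ is uniform on }\begin{cases}\{0,\dots,t-1\}&\text{if }j=S,\\ \{t,\dots,m-1\}&\text{if }j\ne S.\end{cases}$$

Without side information, the noise has the same law for every input. The unaided capacity is therefore $\log m-H(Z)=\mathrm{kl}(1/k\|a)$. With $G_i=S_i$, the transmitter sets $j=S_i$ and achieves $\log m-\log t=\log(1/a)$.

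Let $a$ approach the solution of $\mathrm{kl}(1/k\|a)=C$ from above, taking $a=1/k$ if $C=0$. The unaided capacity stays at most $C$, and the aided rate tends to $\log k+\Gamma_k(C)$. ∎

For example, at $C=1$ bit, one causal genie bit can raise capacity to about $3.90$ bits, while the channel of [3] reaches $\log_2 3\approx1.58$ bits. For large $C$ that channel gives $2C-1+o(1)$ bits, and the optimum is $2C+2-o(1)$ bits. Its factor of two is thus the best possible for a causal bit.

### 4.2 Genies with Lookahead

The factor can be increased without giving the genie more bits.

**Theorem 3.** *For all $k\ge2$, $d\ge0$ and $C\ge0$,*
$$k^{d+1}C+\log k\ \le\ \Phi_{k,d}(C)\ <\ k^{d+1}C+\log k+1.$$
*The lower bound holds with blind genies.*

*Proof:* The upper bound follows from Theorem 1 and (2).

For the lower bound, put $K=k^{d+1}$, take $m$ large, and let $\epsilon=KC/\log m$. The state has three independent components:

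- $Z$, uniform on $\mathbb Z_k$;
- $E\in\{0,1\}$, with $\Pr(E=1)=\epsilon$;
- $\Lambda=(\Lambda(0),\dots,\Lambda(d))$, uniform on $\mathbb Z_k^{d+1}$.

The input is $(x,v,j)\in\mathbb Z_k\times[m]\times\mathbb Z_k^{d+1}$. The output is $(x+Z,Y')$, where $Y'=v$ if $E=1$ and $j=\Lambda$, and $Y'$ is an erasure otherwise. Without side information, the first output is uniform and independent of the input and of $Y'$. The unaided capacity is $(\epsilon/K)\log m=C$.

Call time $i$ *active* if $E_i=1$. If no time in $\{t,\dots,t+d\}$ is active, the genie sends $G_t=Z_t$. Otherwise it sends $G_t=\Lambda_i(i-t)$, where $i$ is the first active time in that set. To convey the code symbol $(u_i,v_i)\in\mathbb Z_k\times[m]$, the transmitter uses the input
$$\big(u_i-G_i,\ v_i,\ (G_i,G_{i-1},\dots,G_{i-d})\big),$$
with $G_t=0$ for $t\le0$. It does not need to know which times are active.

Let $Z_i'=Z_i-G_i$, and let $E_i'$ indicate that $v_i$ is not erased. The receiver sees $u_i+Z_i'$, together with $v_i$ if $E_i'=1$. Away from the ends of the block, $(Z_i',E_i')$ is a fixed function of the states at times $i-d,\dots,i+d$. Its empirical distribution therefore converges, and Lemma 1 applies.

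We have $Z_i'=0$ unless one of the times $i,\dots,i+d$ is active. We have $E_i'=1$ whenever $i$ is active and $i-d,\dots,i-1$ are not. Thus
$$\Pr(Z'\ne0)\le(d+1)\epsilon,\qquad \Pr(E'=1)\ge\epsilon(1-d\epsilon).$$
Independent uniform code symbols give
$$C_G\ge\log k-H(Z')+\Pr(E'=1)\log m\ge\log k-H(Z')+(1-d\epsilon)KC.$$
As $m\to\infty$, both $\epsilon$ and $H(Z')$ tend to zero. ∎

Take $C$ small and then $d$ large. Theorems 2 and 3 show that for every $\delta>0$ there is a channel with these properties:

- its unaided capacity is below $\delta$ bits;
- no causal one-bit genie achieves more than $1+\delta$ bits;
- a blind one-bit genie with finite lookahead achieves more than $1/\delta$ bits.

For memoryless binary side information, in contrast, the advantage of non-causal over causal knowledge is at most one bit [3, Theorem 4].

## 5 Non-Causal Genies

By Theorem 3, a positive unaided capacity places no limit on a non-causal one-bit genie. We therefore fix the unaided channel $W$ itself.

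A *realization* of $W$ is a state-dependent channel whose unaided channel has the same set of rows $\{W_x\}$, with repetitions allowed. Without a genie, all realizations are equivalent for coding purposes. Let $A(W,b)$ be the supremum of $C_G$ over all realizations of $W$, for arbitrary genies of rate $b$. Let $B(W,b)$ be the same supremum for blind genies.

Our realizations offer many independent copies of a channel, and the genie steers the transmitter among them. This develops the choice between even and odd inputs in [3]. The steering rule is importance sampling, as in the likelihood encoder [11].

**Lemma 3.** *Let $\nu\ll\omega$ be distributions on a finite set, and let $Z^{(1)},\dots,Z^{(L)}$ be i.i.d. with law $\omega$. Choose $J\in[L]$ with probability proportional to $\nu(Z^{(j)})/\omega(Z^{(j)})$, and uniformly if all these ratios vanish. Then $J$ is uniform. As $L\to\infty$, the law of $Z^{(J)}$ tends to $\nu$, and $I(J;Z^{(1)},\dots,Z^{(L)})\to D(\nu\|\omega)$.*

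The proof is in the Appendix.

### 5.1 Genies That See the Message

For an input law $P$ and a channel $V$, let $I(P,V)$ be the mutual information and $PV$ the output law. Put $D(V\|W|P)=\sum_xP(x)D(V_x\|W_x)$.

**Theorem 4.** *For every $W$ and $b\ge0$,*
$$A(W,b)=\max_{P,V:\,D(V\|W|P)\le b}\ \min\big\{I(P,V)+b-D(V\|W|P),\ H(PV)\big\}. \tag{6}$$

*Proof:* We first rewrite (6). For a finite random variable $U$, a map $x(\cdot)$ and a joint law of $(U,Y)$, define the *cost* as $\mathbb E\,D(P_{Y|U}\|W_{x(U)})$. Let $F(b)$ be the supremum of $I(U;Y)$ at cost at most $b$. Including a time-sharing variable in $U$ shows that $F$ is concave, so it is continuous for $b>0$.

Let $(P,V)$ describe the law of $(X,Y)$ with $X=x(U)$, and put $t=I(U;Y|X)$. Then $I(U;Y)=I(P,V)+t$, and the cost is $D(V\|W|P)+t$. For given $(P,V)$, every $t\in[0,H(Y|X)]$ can be obtained by letting $U$ consist of $X$ and a randomly erased copy of $Y$. Maximizing over $t$ shows that $F(b)$ equals the right side of (6).

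[Converse] Put $U_i=(M,G,Y^{i-1})$, which determines the row used at time $i$. Then $I(M;Y^n)\le\sum_iI(U_i;Y_i)$. By the chain rule, the sum of the costs of the pairs $(U_i,Y_i)$ is the left side of (4), which is at most $nb$. Concavity and Fano's inequality give $C_G\le F(b)$.

[Achievability] The value $F(0)$ is the unaided capacity. For $b>0$, by continuity it suffices to consider a pair $(U,Y)$ of cost strictly below $b$.

Let $\omega=\prod_xW_x$ be the product law on $\mathcal Y^{\mathcal X}$. The state $S$ consists of $L$ independent vectors $Z^{(1)},\dots,Z^{(L)}$ with law $\omega$. The input $(x,j)$ produces the output $Z^{(j)}(x)$. This is a realization of $W$.

Let $\nu_u$ be $\omega$ with the factor $W_{x(u)}$ replaced by $P_{Y|U=u}$. Take $U$ independent of $S$, and given $U=u$ draw $J$ as in Lemma 3 with $\nu=\nu_u$. Then $J$ is independent of $U$, so $I(J;U,S)=I(J;S|U)$. As $L\to\infty$, this tends to the cost, and the law of $(U,Z^{(J)}(x(U)))$ tends to that of $(U,Y)$. Fix a large $L$ with $I(J;U,S)<b$.

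Draw the message codewords $U^n(m)$ i.i.d., and independently draw $\lfloor e^{nb}\rfloor$ uniform sequences $J^n$. The genie names a sequence that is jointly typical with $(U^n(M),S^n)$. By the covering lemma, one exists with probability tending to one. The transmitter sends $(x(U_i),J_i)$.

The output is a function of $(U_i,S_i,J_i)$, so the output sequence is jointly typical with $U^n(M)$. It is independent of all other message codewords. By the packing lemma, all rates below $I(U;Z^{(J)}(x(U)))$ are achievable. Let $L\to\infty$. ∎

Without the term $H(PV)$, the right side of (6) is the largest $R$ for which
$$\min_{P,V}\big\{D(V\|W|P)+|R-I(P,V)|^+\big\}\le b.$$
The left side is the Dueck–Körner exponent of correct decoding above capacity [12]. This is natural, because an unaided transmitter can guess a description of $nb$ nats with probability $e^{-nb}$. Kosut and Kliewer [13] developed a related connection between auxiliary links and strong converses.

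### 5.2 Blind Genies

A blind genie must choose a copy that serves all inputs at once. For a law $\nu$ of a random vector $(Z(1),\dots,Z(r))\in\mathcal Y^r$, let $\mathrm{Cap}(\nu)$ be the capacity of the channel $u\mapsto Z(u)$. Define
$$\Psi_\lambda(W)=\max_{\omega,\nu}\big\{\mathrm{Cap}(\nu)-\lambda D(\nu\|\omega)\big\},$$
where $\omega,\nu$ are laws on $\mathcal Y^{|\mathcal Y|}$ and every one-coordinate marginal of $\omega$ is a row of $W$. The maximum exists by compactness and upper semicontinuity.

**Theorem 5.** *For every $W$, the function $B(W,\cdot)$ is concave, and*
$$\sup_{b\ge0}\{B(W,b)-\lambda b\}=\Psi_\lambda(W)\qquad\text{for all }\lambda\ge1. \tag{7}$$
*Hence $B(W,b)=\min_{\lambda\ge1}\{\Psi_\lambda(W)+\lambda b\}$ wherever $B(W,\cdot)$ has a supporting line of slope at least one. If $W$ is a modulo-additive noise channel, then $B(W,b)=A(W,b)$ for all $b$.*

*Proof:* Two realizations can be merged by taking independent states and the disjoint union of their inputs. Time sharing on the merged channel proves concavity.

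[Achievability] Let $\nu\ll\omega$ be laws on $\mathcal Y^r$, for any $r$, such that the marginals of $\omega$ are rows of $W$. The state consists of $L$ independent vectors with law $\omega$, and the input $(u,j)$ produces $Z^{(j)}(u)$. Any missing rows of $W$ are added as inputs unaffected by the state.

Let $b>D(\nu\|\omega)$. For large $L$, Lemma 3 gives $I(J;S)<b$. By the covering lemma, a blind genie of rate $b$ can name a sequence $J^n$ for which the empirical distribution of the selected vectors converges in probability to the law of $Z^{(J)}$. Applying Lemma 1 and letting $L\to\infty$, we obtain
$$B(W,b)\ge\mathrm{Cap}(\nu)\qquad\text{whenever }b>D(\nu\|\omega). \tag{8}$$
This gives "$\ge$" in (7).

[Converse] Fix a realization. Given $S_i$, draw $Z_i(x)\sim N(\cdot|x,S_i)$ independently for each of its inputs $x$, and set $Y_i=Z_i(X_i)$. This leaves the law of $(M,G,X^n,Y^n)$ unchanged. The vectors $Z_i$ are i.i.d., and their marginals are rows of $W$.

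Since the genie is blind, $X^n$ and $Z^n$ are independent given $G$. Hence
$$H(Z^n|G)=H(Y^n|X^n,G)+H(Z^n|X^n,Y^n,G),$$
and the same identity holds for each single time. Also $I(M;Y^n)\le I(X^n;Y^n|G)$ and $nb\ge I(G;Z^n)$. For $\lambda\ge1$, subadditivity of entropy gives
$$\begin{aligned}
I(M;Y^n)-\lambda nb&\le H(Y^n|G)+H(Z^n|X^n,Y^n,G)+(\lambda-1)H(Z^n|G)-\lambda H(Z^n)\\
&\le\sum_i\big[H(Y_i|G)+H(Z_i|X_i,Y_i,G)+(\lambda-1)H(Z_i|G)-\lambda H(Z_i)\big]\\
&=\sum_i\big[I(X_i;Y_i|G)-\lambda I(Z_i;G)\big]\\
&\le\sum_i\sum_gP(g)\big[\mathrm{Cap}(P_{Z_i|g})-\lambda D(P_{Z_i|g}\|P_{Z_i})\big].
\end{aligned}$$
The capacity of a channel is attained using at most $|\mathcal Y|$ inputs [9, Section 4.5]. Keep only the corresponding coordinates of $Z_i$, repeating one if necessary. This preserves the capacity and cannot increase the divergence. Each bracket in the last line is therefore at most $\Psi_\lambda(W)$, and Fano's inequality proves (7).

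[Additive noise] Let $W$ be the channel $Y=X+Z$ with noise law $P_Z$. Take $(U,Y)$ of cost at most $b$, as in the proof of Theorem 4. Let $Q_u$ be the law of $Y-x(u)$ given $U=u$. Then
$$\mathbb E\,D(Q_U\|P_Z)\le b,\qquad I(U;Y)\le\log|\mathcal Y|-\mathbb E\,H(Q_U).$$
Apply (8) to the laws of the vector $(x+Z)_x$ under $Z\sim P_Z$ and under $Z\sim Q_u$. It gives the rate $\log|\mathcal Y|-H(Q_u)$ at every genie rate above $D(Q_u\|P_Z)$. By concavity, $B(W,b')\ge A(W,b)$ for all $b'>b$. Continuity of $A$ gives $B=A$ at positive rates. At rate zero, both equal the unaided capacity. ∎

The range covered by (7) contains a nontrivial initial interval under a mild condition. Let $C$ be the capacity of $W$. Suppose a capacity-achieving input law uses a letter $x$ for which $f(y)=\log(W_x(y)/q(y))-C$ is not identically zero on the support of $W_x$. Note that $\mathbb E_{W_x}f=0$.

Take $\omega=\prod_{x'}W_{x'}$, and obtain $\nu$ by replacing $W_x$ with $(1+tf)W_x$ for small $t>0$. The divergence is $O(t^2)$, while the mutual information grows by $tP(x)\mathbb E_{W_x}f^2+O(t^2)$. By (8), $B(W,b)\ge C+c\sqrt b$ for some $c>0$ and all small $b$. The initial slope is therefore infinite.

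### 5.3 Examples

*When is a bit worth at most a bit?* For $(X,Y)$ distributed according to $(P,V)$,
$$I(P,V)-D(V\|W|P)=\mathbb E\log\frac{W(Y|X)}{(PV)(Y)}\le\log\sum_y\max_xW(y|x). \tag{9}$$
Equality holds exactly when $PV$ is proportional to $\max_xW(\cdot|x)$ and $X$ almost surely maximizes $W(Y|\cdot)$. Choosing such a pair and $b=D(V\|W|P)$ in (6) yields
$$\max_{b\ge0}\{A(W,b)-b\}=\log\sum_y\max_xW(y|x).$$
Thus the receiver bound $C_G\le C+b$ of [3] holds at the transmitter, for all realizations of $W$ and all genies that may see the message, if and only if the capacity $C$ of $W$ equals $\log\sum_y\max_xW(y|x)$.

*Binary symmetric channel.* Let the crossover probability be $\epsilon\in(0,\frac12)$. In the usual additive realization, reaching capacity $\log2$ requires a genie rate equal to the noise entropy [6], which is of order $\epsilon\log(1/\epsilon)$ for small $\epsilon$. By Theorems 4 and 5, other realizations approach $\log 2$ with a blind genie of rate $\log\frac1{1-\epsilon}\approx\epsilon$.

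*Z channel.* The functions $A$ and $B$ can differ. Let $W_0=(1,0)$ and $W_1=(\epsilon,1-\epsilon)$ with $0<\epsilon<1$. Take $(\omega,\nu)$ attaining $\Psi_1$, with marginals $\omega_u,\nu_u$ and optimal input law $P$. By data processing and (9),
$$\Psi_1(W)\le\mathrm{Cap}(\nu)-\sum_uP(u)D(\nu_u\|\omega_u)\le\log(2-\epsilon).$$
Equality in the second step requires one used letter with $\nu_u=\omega_u=W_0$, and another with $\nu_u=(0,1)$ and $\omega_u=W_1$. Their divergences differ, so the first step is then strict, because $D(\nu\|\omega)\ge\max_uD(\nu_u\|\omega_u)$. Hence $\Psi_1(W)<\log(2-\epsilon)$, and $B(W,b)<A(W,b)$ for some $b$.

## 6 The Largest Gain for a Given Alphabet Size

Let
$$\tau(b)=\max\{\beta-\alpha:\ \alpha,\beta\in[0,1],\ \mathrm{kl}(\beta\|\alpha)\le b\}.$$
This is the function that appears in the sharp form of Pinsker's inequality [14]. It is concave by joint convexity of relative entropy, and hence continuous for $b>0$.

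**Theorem 6.** *For every channel with at most $m$ inputs and unaided capacity $C$, and for arbitrary genies of rate $b$,*
$$C_G-C\le\tau(b)\log(2m)+b+2.$$
*For each fixed $b>0$, there are channels with at most $m$ inputs on which blind genies of rate $b$ achieve $C_G-C\ge(\tau(b)-o(1))\log m$ as $m\to\infty$.*

*Proof:* [Converse] Put
$$q'=\frac12q+\frac1{2|\mathcal X|}\sum_xW_x,\qquad \imath(x,y)=\log\frac{W(y|x)}{q'(y)}.$$
Then $\imath\le\log(2m)$, and $\mathbb E_{W_x}\imath\le C+\log2$ by (1). The inequality $\log t\le t/e$ bounds the mean of the negative part of $\imath$ by $1/e$. Hence $\mathbb E_{W_x}\imath^+\le C+2$.

Let $(P,V)$ attain (6). The function $\imath^+/\log(2m)$ takes values in $[0,1]$. Let $\beta$ be its mean under $(P,V)$, and $\alpha$ its mean under $(P,W)$. Data processing gives $\mathrm{kl}(\beta\|\alpha)\le D(V\|W|P)\le b$. By Theorem 4,
$$C_G\le b+I(P,V)-D(V\|W|P)\le b+\mathbb E_{P,V}\,\imath\le b+\beta\log(2m). \tag{10}$$
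The bound follows from $\beta\le\alpha+\tau(b)$ and $\alpha\log(2m)\le C+2$.

[Achievability] Fix $\delta>0$, and choose $\alpha,\beta$ with $\mathrm{kl}(\beta\|\alpha)<b$ and $\beta-\alpha\ge\tau(b)-\delta$. The state consists of $L$ independent switches, each closed with probability $\alpha$. By Lemma 3 we can fix $L$, independently of $m$, such that $I(J;S)<b$ and switch $J$ is closed with probability at least $\beta-\delta$.

The input is $(v,j)$, with $v\in[\lfloor m/L\rfloor]$ and $j\in[L]$. The output is $v$ if switch $j$ is closed, and an erasure otherwise. The unaided capacity is $\alpha\log\lfloor m/L\rfloor$. The covering lemma and Lemma 1 give $C_G\ge(\beta-\delta)\log\lfloor m/L\rfloor$. Let $m\to\infty$ and then $\delta\to0$. ∎

Numerically, $\tau(\log2)\approx0.565$, attained near $\alpha=0.31$ and $\beta=0.87$. For one causal bit, Theorem 1 gives $C\ge\frac12C_G-O(1)$, and (10) gives $C_G\le\log m+O(1)$. The causal gain is therefore at most $\frac12\log m+O(1)$, which the example of [3] attains.

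## 7 The Multiple Access Channel

Consider $r$ transmitters with independent messages $M=(M_1,\dots,M_r)$. Transmitter $l$ receives one $k_l$-ary symbol per channel use from a blind genie with lookahead $d$. The symbols sent to different transmitters may be arbitrarily dependent. Put $k=k_1\cdots k_r\ge2$. Let $\Phi^\Sigma_d(C)$ be the supremum of the aided sum capacity over all channels whose unaided sum capacity is at most $C$.

**Theorem 7.** *For blind causal genies, $\Phi_0^\Sigma(C)=\log k+\Gamma_k(C)$. For blind genies with lookahead $d$,*
$$k^{d+1}C+\log k\ \le\ \Phi_d^\Sigma(C)\ <\ k^{d+1}C+\log k+1.$$

*Proof:* [Converse] The sum capacity constrains only product input laws, so (1) is not available. We let the reference output law depend on $G$ instead.

Let $F_i$ be the map from $M$ to the tuple of inputs at time $i$. It is determined by $G$. For a fixed such map $f$, let $q_f$ be the output law of $W$ with input $f(M)$. The components of $f(M)$ are independent, so
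$$\mathbb E\,D(W_{f(M)}\|q_f)\le C. \tag{11}$$
Since $M$ is independent of $G$, inequality (4) gives
$$I(M;Y^n)\le I(M;Y^n|G)\le\mathbb E\log\frac{P(Y^n|M,G)}{\prod_iq_{F_i}(Y_i)}\le n\log k+\sum_i\mathbb E\log\frac{W(Y_i|X_i)}{q_{F_i}(Y_i)}.$$

Condition on all states except $S_i$. Then $F_i$ is a function of $S_i$ with values in a list $f_1,\dots,f_K$, where $K=k^{d+1}$. Let $J$ be its first index in this list, and let $V$ be the conditional law of $(J,M,Y_i)$. Put
$$P(j,m,y)=\frac{P_M(m)W(y|f_j(m))}K,\qquad Q(j,m,y)=\frac{P_M(m)q_{f_j}(y)}K.$$
As in Theorem 1, $V\le KP$. By (11), $D(P\|Q)\le C$. Lemma 2 and Fano's inequality bound the sum rate by $\log k+\Gamma_K(C)$.

[Achievability] In the channel of Theorem 2, identify $[k]$ with $[k_1]\times\dots\times[k_r]$. Transmitter $l$ receives the $l$th component of $S$ and controls the $l$th component of $j$. Transmitter 1 also controls $u$.

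In the channel of Theorem 3, replace $\mathbb Z_k$ by $\prod_l\mathbb Z_{k_l}$. Transmitter $l$ receives the $l$th component of each $G_i$, and controls the $l$th components of $x$ and of the entries of $j$. Transmitter 1 also controls $v$. Apply Lemma 1 to each component of the output separately.

In both cases the unaided sum capacity is at most the unaided single user capacity, and the aided sum rate has the same limit as before. ∎

In particular, one causal bit at each of $r$ transmitters can multiply a large sum capacity by a factor approaching $2^r$, and asymptotically by no more.

## 8 Conclusion

The gain from transmitter side information in [3] is unbounded, but its limits can be stated sharply. For a causal genie, the unaided capacity and the genie's alphabet size determine the largest aided capacity exactly. Lookahead lets the genie devote several symbols to one rare and valuable state, and the largest multiplicative gain grows exponentially with it. For a non-causal genie, the limit depends on how far the transition law can be moved at a given cost in relative entropy.

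Three points are not settled here. For $d\ge1$, the bounds of Theorems 3 and 7 leave a gap of less than one nat. For blind genies on general channels, Theorem 5 does not determine the part of the tradeoff with slope below one. Finally, the realizations in Theorems 4 and 5 repeat rows of $W$. If repetitions are forbidden, the converses remain valid, but we do not claim that they are tight.

## Appendix: Proof of Lemma 3

The index $J$ is uniform by symmetry. Put $\ell=\nu/\omega$ and $\bar\ell=\frac1L\sum_j\ell(Z^{(j)})$, and let $\rho=L\Pr(J=1|Z^{(1)},\dots,Z^{(L)})$. Again by symmetry,
$$\Pr(Z^{(J)}=z)=\mathbb E\big[\rho\,\mathbf 1\{Z^{(1)}=z\}\big],\qquad I(J;Z^{(1)},\dots,Z^{(L)})=\mathbb E[\rho\log\rho].$$

When $\bar\ell>0$ we have $\rho=\ell(Z^{(1)})/\bar\ell$, so $\rho\to\ell(Z^{(1)})$ almost surely. On the event $\bar\ell\ge\frac12$ we have $\rho\le2\max\ell$. By Hoeffding's inequality, the complementary event has probability exponentially small in $L$. Since $0\le\rho\le L$, its contribution to both expectations vanishes. By bounded convergence, the two limits are $\omega(z)\ell(z)=\nu(z)$ and $\mathbb E_\omega[\ell\log\ell]=D(\nu\|\omega)$. ∎
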